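# Choosing the Variance by the Margin: Learning Rates of the Multi-Gaussian SVM on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Gaussian support vector machine (SVM) whose variance is chosen to maximize the margin. This classifier has no tuning parameter, and it is the multi-Gaussian SVM with a small regularization parameter. The data are $m$ noise-free examples on a compact smooth $d$-dimensional submanifold of $\mathbb R^n$. The decision boundary is a $C^\gamma$ hypersurface with $\gamma>1$, and the input density is comparable to the $(\kappa-1)$th power of the distance to it, with $\kappa\ge1$. All rates hold up to logarithmic factors, with probability tending to one. For $d\ge5$ we prove that the classifier attains the minimax rate $m^{-\gamma\kappa/(\gamma\kappa+d-1)}$ if $\gamma\le3/2$, and for every $\gamma$ if $\kappa(d-3)>2(d-1)$. Both thresholds are sharp: if $d\ge2$ and $\kappa(d-3)<2(d-1)$, then for every $C^\infty$ boundary the error has the exact order $m^{-3\kappa/(3\kappa+2d-2)}$, the minimax rate for smoothness $3/2$. The proofs rest on two-sided estimates of the margin as a function of the variance.

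**Key words and phrases:** Manifold learning, Gaussian kernels, maximal margin, learning the kernel, minimax rates, saturation.

## 1 Introduction and Multi-Gaussian SVM

A Gaussian SVM needs a variance. An old proposal is to choose the one that gives the largest margin, or the best margin bound [2, 3, 10]. Regularization over Gaussians with flexible variances [18] is a version of this idea. Ye and Zhou [17] proved that on a manifold this scheme has a learning rate governed by the intrinsic dimension.

Faster rates are known when the variance is prescribed or chosen by validation [5, 11, 16]. Capacity bounds such as [14, 18] show that a search over variances is affordable, but they do not tell which variance the margin selects. To our knowledge it has not been known whether this selection can be minimax optimal on a nonparametric class.

In this paper we determine the **selected variance** and the resulting **learning rates** for a family of noise-free problems on manifolds. Depending on the smoothness of the decision boundary and the amount of data near it, the margin either finds a minimax optimal classifier or selects a variance that is too small by a power of $m$.

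### 1.1 Binary classification

Let $\rho_X$ be a probability measure on $X\subset\mathbb R^n$ and let $f_c:X\to\{1,-1\}$ be the Bayes rule. The sample consists of independent points $x_1,\dots,x_m$ drawn from $\rho_X$, with labels $y_i=f_c(x_i)$. The **misclassification error** of a real function $f$ is
$$\mathcal R(f)=\rho_X\{x:\operatorname{sgn}f(x)\ne f_c(x)\}.$$
We say that $f$ **separates** the sample if $y_if(x_i)\ge1$ for all $i$.

### 1.2 Support vector machines

Let $\mathcal H_\sigma$, with norm $\|\cdot\|_\sigma$, be the reproducing kernel Hilbert space on $\mathbb R^n$ of
$$K_\sigma(x,y)=\exp\{-|x-y|^2/(2\sigma^2)\}.$$
As in [17], we call $\sigma$ the variance. The **hard margin SVM** $f_\sigma$ is the separating function of least norm in $\mathcal H_\sigma$. Put $N(\sigma)=\|f_\sigma\|_\sigma^2$, so that the margin is $N(\sigma)^{-1/2}$. The optimality conditions give
$$f_\sigma=\sum_{i=1}^m\alpha_iy_iK_\sigma(\cdot,x_i),\qquad\alpha_i\ge0,\qquad\sum_{i=1}^m\alpha_i=N(\sigma).\tag{1.1}$$
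The separating functions form a convex set, so each of them satisfies
$$\|f-f_\sigma\|_\sigma^2\le\|f\|_\sigma^2-N(\sigma).\tag{1.2}$$
For distinct sample points the Gram matrix is positive definite, depends continuously on $\sigma$, and tends to the identity as $\sigma\to0$. Hence $N$ is continuous and $N(0+)=m$.

### 1.3 Multi-kernel classifiers of maximal margin

**Definition 1.** *A **maximal margin variance** is any measurable function $\hat\sigma>0$ of the sample such that*
$$N(\hat\sigma)\le2\min\{N(2^{-k}):k\in\mathbb Z,\ 0\le k\le\log_2m\}.$$
*We write $\hat f=f_{\hat\sigma}$.*

This includes an exact minimizer of $N$ over $(0,\infty)$, as well as a grid search using $O(\log m)$ quadratic programs.

It also includes the multi-Gaussian SVM of [17],
$$\min_{\sigma>0}\ \min_{f\in\mathcal H_\sigma}\Big\{\frac1m\sum_{i=1}^m(1-y_if(x_i))_++\lambda\|f\|_\sigma^2\Big\},\tag{1.3}$$
whenever $0<\lambda<1/(6m^2)$. Indeed, the value of (1.3) is at most $\lambda m$. So a minimizer has $\|f\|_\sigma^2\le m$ and total slack $\tau=\sum_i(1-y_if(x_i))_+<1/6$. The function $f/(1-\tau)$ separates the sample and has objective at most $\lambda\|f\|_\sigma^2+6\lambda m\tau$. This is a strict improvement unless $\tau=0$.

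## 2 Main Results on Riemannian Manifolds

Throughout, $X$ is a connected compact $C^\infty$ submanifold of $\mathbb R^n$ without boundary, of dimension $d\ge2$, with volume measure $V$. The space $C^\gamma(\mathbb R^n)$ consists of functions with bounded derivatives up to order $\lceil\gamma\rceil-1$, the highest ones being Hölder with exponent $\gamma-\lceil\gamma\rceil+1$.

**Definition 2.** *Let $\gamma>1$, $\kappa\ge1$ and $A\ge1$. The class $\mathcal P(\gamma,\kappa,A)$ consists of the problems with $f_c=\operatorname{sgn}g$ and $d\rho_X=p\,dV$, where $\|g\|_{C^\gamma(\mathbb R^n)}\le A$, the decision boundary $S=X\cap\{g=0\}$ is nonempty, and on $X$*
$$|g|+|\nabla_Xg|\ge A^{-1},\qquad A^{-1}|g|^{\kappa-1}\le p\le A|g|^{\kappa-1}.$$
*The boundary is called **smooth** if $g\in C^\gamma(\mathbb R^n)$ for every $\gamma$.*

The case $\kappa=1$ is that of a density bounded above and below. For larger $\kappa$ the data thin out near $S$.

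Put $L=\log m$. We write $a\lessapprox b$ if $a\le L^cb$ for all large $m$, and $a\approx b$ if also $b\lessapprox a$. The exponent $c$ depends only on $d,\gamma,\kappa$, except in Theorem 2 and its proof, where it may also depend on $n$. "With high probability" means with probability tending to one. Constants and convergence are uniform over $\mathcal P(\gamma,\kappa,A)$, except that they may depend on $g$ when a smooth boundary is assumed. Set
$$r_s=m^{-\frac1{s\kappa+d-1}}\quad(s\ge1),\qquad\eta=d-3-\frac{2(d-1)}\kappa.$$

The benchmark is the following lower bound. It is of a classical type [7, 9, 12], and §4.3 gives a proof for our class.

**Proposition 1.** *If $A$ is large enough, there is $c_*>0$ such that, for any learning algorithm, the supremum over $\mathcal P(\gamma,\kappa,A)$ of the probability of an error at least $c_*m^{-\gamma\kappa/(\gamma\kappa+d-1)}$ tends to one.*

Our first main result gives the learning rates. The classifier uses no knowledge of $X$, $d$, $\gamma$ or $\kappa$.

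**Theorem 1.** *Let the problem belong to $\mathcal P(\gamma,\kappa,A)$. Assume that $d\ge5$ or that the boundary is smooth. Put $s=\gamma$ if $\eta>0$, and $s=\min\{\gamma,3/2\}$ if $\eta\le0$. Then with high probability*
$$\hat\sigma\gtrapprox r_s,\qquad\mathcal R(\hat f)\lessapprox m^{-\frac{s\kappa}{s\kappa+d-1}}.$$
*In particular, for $d\ge5$ the classifier is minimax optimal up to logarithmic factors if $\gamma\le3/2$ or $\kappa(d-3)>2(d-1)$.*

Our second main result shows that the thresholds belong to the algorithm. Its lower bound holds for each individual problem.

**Theorem 2.** *Let $d\ge2$ and $\kappa(d-3)<2(d-1)$. For every problem as in Definition 2 with a smooth boundary, with high probability*
$$\hat\sigma\approx m^{-\frac2{3\kappa+2d-2}},\qquad\mathcal R(\hat f)\approx m^{-\frac{3\kappa}{3\kappa+2d-2}}.$$

**Example 1.** Let $\rho_X$ be uniform and the boundary smooth. Then $\mathcal R(\hat f)\approx m^{-3/(2d+1)}$. Up to logarithms, [17] gives $m^{-1/(2d+6)}$ for (1.3) with a tuned $\lambda$, and [5] gives $m^{-1/(d+1)}$ for an SVM tuned by validation. Those two results also allow label noise. The margin bound $N/m$, whose sharp form for a fixed kernel is given in [6], is here of order $m^{-1/(2d+1)}$. The actual error is its cube.

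Both theorems depend on the next one, which describes the margin as a function of the variance. Define
$$\delta(r)=(mr^{d-1})^{-1/\kappa},\qquad\Phi(\sigma)=\sigma^{-d}+\sigma^{1-d}\Big(\frac\sigma{\delta(\sigma)}\Big)^2=\sigma^{-d}+m^{2/\kappa}\sigma^{-\eta}.$$
Note that $\delta(r_s)=r_s^s$. The first term of $\Phi$ is the larger one for $\sigma<r_{3/2}$, and the second for $\sigma>r_{3/2}$.

**Theorem 3.** *Let the problem belong to $\mathcal P(\gamma,\kappa,A)$. With high probability the following hold simultaneously in $\sigma$.*

*(a) $N(\sigma)\gtrapprox\min\{m,\sigma^{-d}\}$ for all $\sigma>0$.*

*(b) $N(\sigma)\gtrapprox\Phi(\sigma)$ for $r_1\le\sigma\le r_\gamma$. If $\gamma\ge3/2$, then also $N(\sigma)\gtrapprox r_\gamma^{2-2\gamma}$ for $\sigma\ge r_\gamma$.*

*(c) If $d\ge5$ or the boundary is smooth, then $N(\sigma)\lessapprox\Phi(\sigma)$ for $r_1\le\sigma\le r_\gamma/L^2$.*

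The term $\sigma^{-d}$ is the cost of keeping $|f|\ge1$ away from $S$. The second term comes from the $\sigma^{1-d}$ cells of size $\sigma$ along $S$. In each of them $f$ must change sign across a gap of width about $\delta(\sigma)$. If $\eta>0$, both costs decrease in $\sigma$, and the margin pushes the variance up to the scale $r_\gamma$ at least. If $\eta<0$, they balance at $r_{3/2}$, however smooth $S$ is. A heuristic picture of a thin band of support vectors, for a fixed kernel, appears in [13].

We do not treat label noise or determine the exact rate when $\eta=0$. The restriction $d\ge5$ enters only through the integral (3.9). We do not know whether it can be removed for boundaries of finite smoothness.

## 3 Separation on Manifolds by Gaussians

This section proves Theorem 3. Below, $m$ is large and $C$ denotes a constant that may change from line to line. Balls $B(x,r)$ are Euclidean, and a dyadic number is a power of $2$.

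### 3.1 Some facts on manifolds and samples

Near each $z\in X$, write $X$ as a graph over its tangent space. This gives a $2$-Lipschitz chart $\phi_z$ on a ball of fixed radius in $\mathbb R^d$, with $\phi_z(0)=z$ and $|\phi_z(u)-z|\ge|u|$. Its derivatives are bounded uniformly in $z$.

For $z\in S$, write $u=(t,v)\in\mathbb R^{d-1}\times\mathbb R$, with the $v$-axis along $\nabla_Xg(z)$. By the implicit function theorem, in a neighborhood of fixed size $S$ is a graph $v=b(t)$, where $b(0)=0$, $\nabla b(0)=0$ and $\|b\|_{C^\gamma}\le C$. In this chart the label is $\operatorname{sgn}(v-b(t))$, and the density is comparable to $|v-b(t)|^{\kappa-1}$.

It follows that for $x\in X$, $0<r\le1$ and $a>0$, the volume $V(B(x,r))$ is comparable to $r^d$ and
$$\rho_X(\{|g|\le a\}\cap B(x,r))\le Ca^{\kappa-1}r^{d-1}\min\{a,r\}.\tag{3.1}$$
Also $V\{|g|\le a\}\le Ca$. Hence an $r$-separated subset of $X$ has at most $Cr^{-d}$ points, and for $a\ge r$ at most $Car^{-d}$ of them satisfy $|g|\le a$.

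For small $\ell$ we fix a maximal $10\ell$-separated subset $Z_\ell$ of $S$. Its cardinality is comparable to $\ell^{1-d}$.

The next lemma is the $\varepsilon$-net theorem [1], combined with a union bound.

**Lemma 1.** *Fix at most $m^2$ families of sets, each of VC dimension at most $D\ge1$. With probability at least $1-1/m$, every set in these families that contains no sample point has $\rho_X$-measure at most $CDL/m$.*

We apply it to balls, and to sets $\{u\le1/2\}$ with $u$ in a linear space of functions of dimension $D$. The latter have VC dimension at most $D+1$ by [4]. Intersecting with a fixed set does not increase the VC dimension.

### 3.2 Some facts on Gaussian spaces

The operator
$$T_\sigma F(x)=(\pi\sigma^2)^{-n/2}\int_{\mathbb R^n}e^{-|x-u|^2/\sigma^2}F(u)\,du$$
maps $L^2(\mathbb R^n)$ onto $\mathcal H_\sigma$, and $\|T_\sigma F\|_\sigma^2=(2\pi\sigma^2)^{-n/2}\|F\|_{L^2}^2$; see [15]. By the semigroup property,
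$$\ell^n\|f\|_\ell^2\le\sigma^n\|f\|_\sigma^2\qquad(\ell\le\sigma).\tag{3.2}$$
In particular $\sigma^nN(\sigma)$ is nondecreasing. For a unit vector $e$, the reproducing property gives
$$|\partial_e^kf(x)|^2\le(2k-1)!!\,\sigma^{-2k}\|f\|_\sigma^2.\tag{3.3}$$

When a scale $\ell$ is understood, write $G_z(f)=\sup_{B(z,3\ell)}|\nabla f|$.

**Lemma 2.** *(a) If $Z$ is $\ell$-separated, then $\sum_{z\in Z}G_z(f)^2\le C\ell^{-2}\|f\|_\ell^2$.*

*(b) Fix $a>0$. Let $\ell\le\min\{\sigma,m^{-a}\}$, $\|f\|_\sigma^2\le m^3$ and $z\in X$. Then on $\{|u|\le2\ell\}$ the function $f\circ\phi_z$ is within $1/8$ of a polynomial of degree at most $CL$.*

*Proof.* (a) Write $f=T_\ell F$. The Cauchy–Schwarz inequality gives
$$G_z(f)^2\le C\ell^{-n-2}\int|F(u)|^2e^{-|u-z|^2/(2\ell^2)}\,du.$$
The sum of these exponentials over $z\in Z$ is bounded.

(b) Replace $\phi_z$ by its Taylor polynomial of degree $k_0=\lceil2/a\rceil$. By (3.3) this changes $f\circ\phi_z$ by at most $Cm^{3/2}\ell^{k_0}\le Cm^{-1/2}$. The new map takes values in $B(z,5\sigma)$. Next replace $f$ by its Taylor polynomial at $z$ of degree $k-1$, where $k=\lceil L\rceil$. By (3.3) the error on that ball is at most $m^{3/2}(5\sqrt2)^k/\sqrt{k!}$, which tends to zero. □

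Polynomial approximation as in (b) is a standard tool for covering numbers [19]. The following lemma goes the other way and assembles local polynomials into one element of $\mathcal H_h$.

**Lemma 3.** *Let $\{z_j\}$ be a finite $h$-separated set. Let $P_j$ be real polynomials with $|P_j(\zeta)|\le M_j\exp\{|\zeta-z_j|^2/(8h^2)\}$ for all $\zeta\in\mathbb C^n$. Then*
$$\Big\|\sum_jP_jK_h(\cdot,z_j)\Big\|_h^2\le C\sum_jM_j^2.$$

*Proof.* Let $\xi,\xi'$ be independent standard normal vectors in $\mathbb R^n$, and put
$$F_j(u)=2^{n/2}e^{-|u-z_j|^2/h^2}\,\mathbb EP_j(2u-z_j+ih\xi).$$
Completing the square gives
$$T_hF_j(x)=K_h(x,z_j)\,\mathbb EP_j(x+h\xi'+ih\xi)=K_h(x,z_j)P_j(x),$$
where the last step is the mean value property. The growth assumption yields $|F_j(u)|\le CM_je^{-|u-z_j|^2/(2h^2)}$. By the Cauchy–Schwarz inequality and separation,
$$\Big|\sum_jF_j(u)\Big|^2\le C\sum_jM_j^2e^{-|u-z_j|^2/(2h^2)}.$$
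Integration in $u$ finishes the proof. □

### 3.3 Constructing a separating function

The difficulty here is that every sample point must be separated, including those closer to $S$ than the error of a local approximation of $g$.

**Proposition 2.** *Assume that $d\ge5$ or that the boundary is smooth. With high probability, $N(h)\lessapprox\Phi(h)$ for all dyadic $h\in[r_1,2r_\gamma/L^2]$.*

*Proof.* There are $O(L)$ values of $h$. So it suffices to treat one of them with failure probability $O(L^{-2})$. Put $R=Lh$ and $\delta=L^{-1/\kappa}\delta(R)$. Then
$$m\delta^\kappa R^{d-1}=L^{-1},\qquad m^{-2}\le\delta\le R,\qquad R^\gamma=o(\delta).\tag{3.4}$$

Let $\{z_j\}$ be a maximal $h$-separated subset of $X$. Call $z_j$ a *boundary center* if $|g(z_j)|\le AR$. We shall find an event $\Omega$ of probability $1-O(1/m)$ on which each boundary center $z$ has a polynomial $P$ and a number $M$ with
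$$y_iP(x_i)\ge1\quad\text{for all }x_i\in B(z,R),\tag{3.5}$$
$$|P(\zeta)|\le CM\frac R\delta\Big(1+\frac{|\zeta-z|}R\Big)^{3L}\quad\text{for all }\zeta\in\mathbb C^n,\tag{3.6}$$
and such that
$$\mathbb E[M^21_\Omega]\le CL.\tag{3.7}$$

*Step 1: Local polynomials for $d\ge5$.* Let $q$ be the Taylor polynomial of $g$ at $z$ of degree $\lceil\gamma\rceil-1$. By (3.4), $|q-g|\le\delta$ on $B(z,R)$. Put $q_\pm=q/\delta\pm2$ and
$$J_\pm=\{i:x_i\in B(z,R),\ 0<\pm g(x_i)\le4\delta\}.$$
By (3.1) and (3.4), $\mathbb E|J_\pm|\le C/L$. Hence $|J_-|>L$ has probability at most $(C/L)^L\le m^{-3}$. There are at most $Cm$ centers, so we may take $\Omega$ to be the event that $|J_-|\le L$ at every boundary center. Define
$$\omega(x)=\prod_{j\in J_-}\frac{|x-x_j|^2}{(2R)^2},\qquad M=\max\Big\{1,\max_{i\in J_+}\frac1{\omega(x_i)}\Big\},\qquad P=q_-+4M\omega q_+.\tag{3.8}$$

To check (3.5), consider three cases.

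- If $|g(x_i)|>4\delta$, then $y_iq_+(x_i)\ge1$ and $y_iq_-(x_i)\ge1$.
- If $i\in J_-$, then $P(x_i)=q_-(x_i)\le-1$.
- If $i\in J_+$, then $q_-(x_i)\ge-3$ and $q_+(x_i)\ge1$, so $P(x_i)\ge1$.

Since $|q(z)|\le AR$, we have $|q_\pm(\zeta)|\le C(R/\delta)(1+|\zeta-z|/R)^{\lceil\gamma\rceil}$. Each factor of the polynomial $\omega$ has modulus at most $(1+|\zeta-z|/R)^2$ at $\zeta$. This gives (3.6) on $\Omega$.

For $x\in X\cap B(z,R)$, apply (3.1) on dyadic shells around $x$. As $d\ge5$,
$$\int_{\{|g|\le4\delta\}\cap B(z,R)}\Big(\frac{2R}{|x-y|}\Big)^4d\rho_X(y)\le C\delta^\kappa R^{d-1}\sum_{r\le4R\text{ dyadic}}\Big(\frac rR\Big)^{d-5}\min\Big\{1,\frac r\delta\Big\}\le\frac Cm.\tag{3.9}$$
Moreover,
$$M^2\le1+\sum_i1_{\{i\in J_+\}}\prod_{j\ne i}\Big(1+1_{\{j\in J_-\}}\Big(\frac{2R}{|x_i-x_j|}\Big)^4\Big).$$
Conditioning on $x_i$ and using independence, we obtain $\mathbb EM^2\le1+(C/L)(1+C/m)^m\le C$.

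*Step 2: Local polynomials for a smooth boundary.* Let $\Omega$ be the event that $|g(x_i)|\ge m^{-2}$ for all $i$. It has probability $1-O(1/m)$. Take a Taylor polynomial $q$ of sufficiently large fixed degree, so that $|q-g|\le m^{-2}/4$ on $B(z,R)$.

Let $a_\pm$ be the minimum of $\delta$ and the values $|g(x_i)|$ at sample points of label $\pm1$ in $B(z,R)$. Put
$$\Delta=a_++a_-,\qquad P=\frac4\Delta\Big(q-\frac{a_+-a_-}2\Big),\qquad M=\frac\delta\Delta.$$
On $\Omega$ we have $|q-g|\le\Delta/8$ on the ball, so (3.5) and (3.6) hold.

For $a\le\delta$, the event $\Delta<a$ requires two sample points in $\{|g|\le a\}\cap B(z,R)$. Its probability is at most $C(a/\delta)^{2\kappa}\le C(a/\delta)^2$. Integrating this tail bound down to $a=m^{-2}$ gives (3.7).

*Step 3: Gluing.* At a boundary center $z_j$, let $P_j$ be the polynomial just constructed. At any other center, $g$ has constant sign on $B(z_j,R)$, and we let $P_j$ be that sign. For $r\ge0$,
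$$(1+r/R)^{3L}\le e^{3r/h}\le e^{18}e^{r^2/(8h^2)}.$$
So Lemma 3 applies with $M_j=CMR/\delta$ at boundary centers and $M_j=1$ elsewhere.

There are at most $CLh^{1-d}$ boundary centers. By (3.7) and Markov's inequality, with probability $1-O(L^{-2})$,
$$\sum_jM_j^2\le Ch^{-d}+CL^4h^{1-d}(R/\delta)^2\lessapprox\Phi(h).$$

Let $f=2\sum_jP_jK_h(\cdot,z_j)$ and fix $i$. Every center within distance $R$ of $x_i$ contributes nonnegatively to $y_if(x_i)$. Some center is within distance $h$, and it contributes at least $2e^{-1/2}>1$. The remaining centers contribute at most $m^Ce^{-3L^2/8}=o(1)$ in absolute value. Thus $f$ separates the sample, and Lemma 3 bounds its norm. □

### 3.4 Separating functions along the decision boundary

**Lemma 4.** *With high probability the following holds for all dyadic $\ell\in[r_{5/4},r_\gamma]$, all $z\in Z_\ell$, all $\sigma\ge\ell$, and all separating $f$ with $\|f\|_\sigma^2\le m^3$. Put $w=L^{3d}\delta(\ell)$. There is a polynomial $Q$ on $\mathbb R^{d-1}$ such that, for $|t|\le\ell$ and $|v-b(t)|\le w$,*
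$$|f(\phi_z(t,v))-Q(t)|\le\tfrac18+CG_z(f)\big(|v-b(t)|+\ell^\gamma\big),\tag{3.10}$$
$$1+|Q(t)|+\ell|\nabla Q(t)|\lessapprox G_z(f)\,\delta(\ell).\tag{3.11}$$

*Proof.* In this range $\ell^\gamma\le\delta(\ell)\le\ell^{5/4}$, so $w=o(\ell)$. For each ball $D\subset\{|t|\le\ell\}$ of radius $\ell/L^3$, consider the two sets
$$\phi_z\{t\in D,\ 0<\pm(v-b(t))\le w\}.$$
Each has measure at least $C^{-1}L^3/m$. By Lemma 1, with high probability all these sets contain sample points.

Let $\tilde b$ be the Taylor polynomial of $b$ at $0$ of degree $\lceil\gamma\rceil-1$. Then $|b-\tilde b|\le C\ell^\gamma$ for $|t|\le\ell$. Substitute $v=\tilde b(t)$ in the polynomial of Lemma 2(b). The result $Q$ has degree at most $CL$, and (3.10) follows from the mean value theorem.

Let $M=\max_{|t|\le\ell}|Q(t)|$. Markov's polynomial inequality on a ball [8] states that $|\nabla Q|\le(\deg Q)^2M/\ell$ there. Suppose that $Q$ attains the value $M$; the case of $-M$ is symmetric. Then $Q\ge M/2$ on some ball $D$ as above. At a sample point $x_i$ of label $-1$ over $D$, (3.10) gives
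$$-1\ge f(x_i)\ge M/2-\tfrac18-CG_z(f)w.$$
Hence $1+M\le CG_z(f)w$. Together with the gradient bound, this is (3.11). □

### 3.5 Proof of Theorem 3

(a) Summing the separation constraints gives
$$m^2\le N(\sigma)\sum_{i,j}K_\sigma(x_i,x_j).$$
The density is bounded, and $\int_XK_\sigma(x,y)\,dV(y)\le C\sigma^d$ by [17, Lemma 2]. So the double sum has expectation at most $m+Cm^2\sigma^d$. Apply Markov's inequality at the $O(L)$ dyadic values in $[m^{-1/d},1]$, and use monotonicity in $\sigma$. With high probability the sum is at most $CL^2(m+m^2\sigma^d)$ for all $\sigma$.

(b) Both claimed bounds are at most $2m^2$, so we may assume $N(\sigma)\le m^3$. For $r_1\le\sigma\le r_{3/2}$, use (a).

For $r_{3/2}\le\sigma\le r_\gamma$, take a dyadic $\ell\in(\sigma/2,\sigma]$. By (3.11), $G_z(f_\sigma)\gtrapprox\delta(\ell)^{-1}$ for every $z\in Z_\ell$. Lemma 2(a) and (3.2) now give
$$N(\sigma)\gtrapprox\ell^2|Z_\ell|\,\delta(\ell)^{-2}\gtrapprox\Phi(\sigma).$$

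For $\sigma\ge r_\gamma$, take a dyadic $\ell\in(r_\gamma/2,r_\gamma]$. Then (3.11) and (3.3) give $r_\gamma^{-\gamma}\lessapprox G_z(f_\sigma)\le N(\sigma)^{1/2}/r_\gamma$.

(c) If $h\in[\sigma,2\sigma)$ is dyadic, then $N(\sigma)\le2^nN(h)$ by (3.2). Apply Proposition 2. □

## 4 Learning Rates

### 4.1 Upper bounds for the misclassification error

We first show that the SVM makes errors only near $S$. This uses the signs of the coefficients in (1.1), and it replaces $d$ by $d-1$ in the capacity estimate.

**Lemma 5.** *With high probability, for all $\sigma\ge r_1$ with $N(\sigma)\le m$, we have $\operatorname{sgn}f_\sigma=f_c$ on $X\cap\{|g|>L\sigma\}$.*

*Proof.* By symmetry, consider $x\in X$ with $g(x)>L\sigma$. Put $D=g(x)/A$ and $N=N(\sigma)$. All negative sample points are at distance at least $D$ from $x$.

The ball $B(x,D/2)$ has measure at least $C^{-1}(Lr_1)^{d+\kappa-1}\ge C^{-1}L^2/m$. By Lemma 1, with high probability every such ball contains a sample point $x_j$. This point is positive, so (1.1) gives $\sum_{y_i=1}\alpha_iK_\sigma(x_j,x_i)\ge1$.

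Since $|x-x_i|^2\le D^2/2+2|x_j-x_i|^2$, the Cauchy–Schwarz inequality yields
$$\sum_{y_i=1}\alpha_iK_\sigma(x,x_i)\ge e^{-D^2/(4\sigma^2)}\sum_{y_i=1}\alpha_iK_\sigma(x_j,x_i)^2\ge N^{-1}e^{-D^2/(4\sigma^2)}.$$
The negative terms of $f_\sigma(x)$ total at most $Ne^{-D^2/(2\sigma^2)}$ in absolute value. As $D^2/(4\sigma^2)\ge L^2/(4A^2)>2\log N$, we get $f_\sigma(x)>0$. □

**Proposition 3.** *Fix $1<s\le\gamma$. With high probability, for all $\sigma\ge r_1$ with $N(\sigma)\le m$,*
$$\mathcal R(f_\sigma)\lessapprox\frac{\min\{\sigma,r_s\}^{1-d}}m.$$

*Proof.* Put $\ell_0=r_s^{(d-1)/d}$. For each dyadic $\ell\in[r_1/2,\ell_0]$, cover $X$ by the cells $X\cap B(z,\ell)$, with $z$ in a maximal $\ell$-separated set. In each cell consider the sets
$$\{x:f_c(x)Q(\phi_z^{-1}x)\le1/2\},\qquad\deg Q\le CL.$$
They have VC dimension at most $CL^d$.

If $\ell\le\sigma$ and $Q$ approximates $f_\sigma\circ\phi_z$ as in Lemma 2(b), the corresponding set contains no sample point and contains every misclassified point of the cell. By Lemma 1, each cell therefore contributes at most $CL^{d+1}/m$ to the error.

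If $\sigma\ge\ell_0$, take $\ell\in(\ell_0/2,\ell_0]$ and sum over all the cells, of which there are at most $Cr_s^{1-d}$. Otherwise take $\ell\in(\sigma/2,\sigma]$. By Lemma 5, only cells meeting $\{|g|\le L\sigma\}$ contribute, and there are at most $CL\sigma^{1-d}$ of them. □

*Proof of Theorem 1.* Apply Theorem 3(c) at a dyadic variance in $(r_s/(2L^2),r_s/L^2]$. By Definition 1,
$$N(\hat\sigma)\lessapprox\Phi(r_s)\le2r_{\min\{s,3/2\}}^{-d}.\tag{4.1}$$
When $s>3/2$, the last inequality holds because $\eta>0$ and $\Phi$ is decreasing.

The right side of (4.1) is smaller than $r_1^{-d}\le m$ by a power of $m$. So $N(\hat\sigma)\le m$, and Theorem 3(a) gives $\hat\sigma\ge r_1$.

Put $\beta=d$ if $s\le3/2$, and $\beta=\eta$ otherwise. Keeping only the term of $\Phi$ that dominates at $r_s$, we have
$$\Phi(\sigma)\ge\tfrac12(r_s/\sigma)^\beta\,\Phi(r_s).$$
If $\hat\sigma\le r_s$, then Theorem 3(b) and (4.1) give $(r_s/\hat\sigma)^\beta\lessapprox1$. As $\beta>0$, in all cases $\hat\sigma\gtrapprox r_s$. Proposition 3 yields
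$$\mathcal R(\hat f)\lessapprox r_s^{1-d}/m=m^{-s\kappa/(s\kappa+d-1)}.\qquad\square$$

### 4.2 Saturation

The idea of the lower bound is as follows. The SVM could accommodate a sample point very close to $S$ by becoming steep there, or by moving its zero set. We show that it does not become steep. Its zero set must then cross into the other class over a sizable region.

*Proof of Theorem 2.* Put $h=r_{3/2}$ and $\delta=h^{3/2}$, so that $m\delta^\kappa h^{d-1}=1$. Theorem 1 and (4.1), with $\gamma=2$, give the upper bound for the error, as well as $\hat\sigma\gtrapprox h$ and $N(\hat\sigma)\lessapprox h^{-d}$. We prove the rest in four steps.

*Step 1: The selected variance.* The condition $\eta<0$ is equivalent to $2/\kappa>2d/(3\kappa+2d-2)$. So for a large fixed $\gamma$, the quantity $r_\gamma^{2-2\gamma}$ exceeds $h^{-d}$ by a power of $m$. Theorem 3(b) then excludes $\hat\sigma\ge r_\gamma$. Since $\Phi(\sigma)\ge h^{-d}(\sigma/h)^{|\eta|}$, it also gives $\hat\sigma\lessapprox h$.

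Fix a deterministic interval $I=[\ell,\ell']$ containing $h$, with $\ell$ dyadic and $\ell\approx\ell'\approx h$, such that $\hat\sigma\in I$ with high probability. Write $Z=Z_\ell$. From now on we use Section 3 with $\gamma=2$.

*Step 2: A maximal inequality in the variance.* Let $f_\sigma^-$ and $N^-(\sigma)$ refer to the sample $x_2,\dots,x_m$. Put $\Psi(\sigma)=(\sigma/\ell)^nN^-(\sigma)$ and $W=\Psi(\ell')$. The function $\Psi$ is continuous and nondecreasing. By Theorem 3(c), with high probability $W\lessapprox h^{-d}$, and so $N^-\le W\le m$ on $I$.

For $\tau\le\sigma$ in $I$, (1.2) and (3.2) give
$$\|f_\sigma^--f_\tau^-\|_\ell^2\le\Psi(\sigma)-\Psi(\tau).\tag{4.2}$$

We now use the Rademacher–Menshov chaining argument. Let $J=\lceil\log_2|Z|\rceil$. Take nested partitions of $I$ at levels $j=0,\dots,J$, where level $j$ has $2^j$ intervals with equal increments of $\Psi$. By (4.2), the squared $\mathcal H_\ell$-norms of the increments of $f_\sigma^-$ at any one level sum to at most $W$.

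Each $f_\sigma^-$ is the sum of $f_\ell^-$, at most one increment from each level, and a remainder of squared norm at most $2^{-J}W$. The Cauchy–Schwarz inequality and Lemma 2(a) give
$$\sum_{z\in Z}\sup_{\sigma\in I}G_z(f_\sigma^-)^2\le C\big((J+2)^2+2^{-J}|Z|\big)\ell^{-2}W\lessapprox|Z|\,\delta^{-2}.\tag{4.3}$$

*Step 3: Adding one point.* Put $R=L\ell'$. Choose $a\approx\delta$ so small that $ma^\kappa R^{d-1}\le1/L$. Call $z\in Z$ *quiet* if the following conditions on $x_2,\dots,x_m$ hold:

1. $N^-\le m$ on $I$, and the conclusion of Lemma 4 holds for this sample.
2. $\sup_{\sigma\in I}G_z(f_\sigma^-)\le L^{c_1}/\delta$.
3. None of these points lies in $B(z,R)\cap\{|g|\le a\}$.

For a large fixed $c_1$, (4.3) and (3.1) show that the expected proportion of points of $Z$ that are not quiet tends to zero.

Suppose that $z$ is quiet and $x_1=\phi_z(t,v)$, with $|t|\le\ell/4$ and $|v-b(t)|\le\delta$. We claim that
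$$\sup_{\sigma\in I}G_z(f_\sigma)\le L^{c_2}/\delta\tag{4.4}$$
for a fixed $c_2$, however close $x_1$ is to $S$.

Fix $\sigma\in I$. By (3.10) and (3.11), $|f_\sigma^-(x_1)|+|f_\sigma^-(z)|\lessapprox1$. Consider the affine function
$$P(x)=\frac4a\Big(\nabla g(z)\cdot(x-z)+\frac{y_1a}2\Big).$$
On $B(z,R)$, the linear approximation of $g$ has error at most $CR^2\le a/4$. Together with condition 3, this gives $y_iP(x_i)\ge1$ for every sample point in $B(z,R)$, including $x_1$.

Put $\theta=2(1+|f_\sigma^-(x_1)|)$ and
$$\tilde f=(1+m^{-1})\big(f_\sigma^-+\theta PK_\sigma(\cdot,z)\big).$$
We have $K_\sigma(x_1,z)\ge1/2$, and the added term is at most $m^Ce^{-L^2/2}$ in absolute value on $X\setminus B(z,R)$. Hence $\tilde f$ separates the whole sample.

The reproducing property gives
$$\langle f,PK_\sigma(\cdot,z)\rangle_\sigma=P(z)f(z)+\sigma^2\nabla P\cdot\nabla f(z),\qquad\|PK_\sigma(\cdot,z)\|_\sigma^2=P(z)^2+\sigma^2|\nabla P|^2.$$
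Here $|P(z)|=2$, $\theta\lessapprox1$ and $|\nabla P|+|\nabla f_\sigma^-(z)|\lessapprox1/\delta$. Apply (1.2) to the smaller sample, and recall that $N^-(\sigma)\le m$. We find
$$\|f_\sigma-f_\sigma^-\|_\sigma^2\le N(\sigma)-N^-(\sigma)\le\|\tilde f\|_\sigma^2-N^-(\sigma)\lessapprox h^2/\delta^2.$$
By (3.3), $|\nabla(f_\sigma-f_\sigma^-)|\lessapprox1/\delta$. This proves (4.4).

*Step 4: Counting errors.* Put $\delta'=\delta/L^{c_2+1}$ and
$$U_z=\phi_z\{|t|\le\ell/4,\ |v-b(t)|\le\delta'\},\qquad z\in Z.$$
These sets are disjoint. Their measures are comparable to $\mu=\ell^{d-1}(\delta')^\kappa$, where $1\lessapprox m\mu\le1$.

The events that different $U_z$ contain a sample point are negatively correlated, and $m\mu|Z|\to\infty$. By Chebyshev's inequality, with high probability at least $C^{-1}m\mu|Z|$ of the sets are occupied.

Quietness is independent of $x_1$. So by Step 3, the probability that $x_1$ lies in some $U_z$ for which (4.4) fails is $o(\mu|Z|)$. The same holds for every $x_i$ by symmetry. By Markov's inequality, with high probability there are $\gtrapprox h^{1-d}$ occupied sets $U_z$ for which (4.4) holds.

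Take such a $z$ and a sample point $\phi_z(t_0,v_0)\in U_z$. Assume its label is $1$; the other case is symmetric. Apply Lemma 4 to $\hat f$. By (4.4), and since $\ell^2=o(\delta')$,
$$|\hat f(\phi_z(t,v))-Q(t)|\le\tfrac14\quad\text{for }|t|\le\ell,\ |v-b(t)|\le\delta',$$
and $|\nabla Q|\lessapprox1/h$. Hence $Q(t_0)\ge3/4$, and $Q\ge1/2$ on a ball $D\subset\{|t|\le\ell\}$ of radius $\gtrapprox h$.

It follows that $\hat f>0$ on $\phi_z\{t\in D,\ -\delta'\le v-b(t)<0\}$. This set has label $-1$ and measure $\gtrapprox h^{d-1}\delta^\kappa$. The sets obtained from different $z$ are disjoint. Summing over $z$,
$$\mathcal R(\hat f)\gtrapprox\delta^\kappa=m^{-3\kappa/(3\kappa+2d-2)}.\qquad\square$$

### 4.3 The minimax lower bound

*Proof of Proposition 1.* Fix $g_0\in C_c^\infty(\mathbb R^n)$ whose restriction to $X$ has $0$ as a regular value and a nonempty zero set $S_0$. Let $p_0$ be the probability density proportional to $|g_0|^{\kappa-1}$. Put $r=r_\gamma$ and $\delta=r^\gamma$, and take a $5r$-separated set $Z\subset S_0$ with $|Z|\ge C^{-1}r^{1-d}$.

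Let $\psi$ be smooth, with $0\le\psi\le1$, equal to $1$ on $B(0,1)$ and supported in $B(0,2)$. For $\epsilon\in\{1,-1\}^Z$ define
$$g_\epsilon=g_0+\delta\sum_{z\in Z}\epsilon_z\psi\Big(\frac{\cdot-z}r\Big).$$
These functions are bounded in $C^\gamma$ and converge to $g_0$ in $C^1$. Consider the subsets of $X$
$$U_z=B(z,2r)\cap\{|g_0|\le2\delta\},\qquad E_z=B(z,r)\cap\{|g_0|\le\delta/2\}.$$

Outside the sets $U_z$, the function $g_\epsilon$ has the sign of $g_0$ and is comparable to it, and we keep the density $p_0$. On $U_z$ we use the multiple of $|g_\epsilon|^{\kappa-1}$ that has the same total mass as $p_0$. This mass is comparable to $\delta^\kappa r^{d-1}=1/m$.

On $E_z$ we have $\epsilon_zg_\epsilon\ge\delta/2$, and $V(E_z)$ is comparable to $\delta r^{d-1}$. So the normalizing factors are bounded above and below. All these problems therefore lie in $\mathcal P(\gamma,\kappa,A)$ for a fixed large $A$.

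Draw $\epsilon$ uniformly. By Chebyshev's inequality, with high probability at least $C^{-1}|Z|$ of the sets $U_z$ contain no sample point. Given the sample, the signs $\epsilon_z$ of these sets are independent and uniform. So for any algorithm, with high probability at least a third of the corresponding sets $E_z$ are misclassified on at least half of their volume.

Each such set contributes at least $C^{-1}/m$ to the error. The total is at least $C^{-1}r^{1-d}/m=C^{-1}m^{-\gamma\kappa/(\gamma\kappa+d-1)}$. □
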